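# On the Sparsity of SHAP Explanations of Finite Automata under Markovian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHAP scores of a weighted automaton can be computed in polynomial time when the data follow a Markov chain. The resulting explanation has one entry per position of the input, however long the input is. This article asks how many of these entries can be large. We prove that for every deterministic or probabilistic automaton with $k$ states, every Markov chain and every word, the scores satisfy $\sum_i|\phi_i|^{3/2}\le 21\sqrt k$. The bound does not depend on the length of the word, the alphabet, or the mixing of the chain. The factor $\sqrt k$ is optimal, and any smaller exponent forces a bound at least exponential in $k$. The inequality extends to chains of order two and fails for order three. For fixed $k\ge2$, we also determine the largest possible total magnitude of $m$ scores. It is $\Theta(\log^{k-1}m)$ for independent features, $\Theta(\log^k m)$ under Markov chains, and $\Theta(m^{(r-1)/(2r)})$ under chains of order $r\ge2$, against $\Theta(\sqrt m)$ for arbitrary bounded models.

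## 1 Introduction

The SHAP method of Lundberg and Lee (2017) explains a prediction by giving each feature its Shapley value in a game built from conditional expectations of the model. Much of its theory concerns the cost of computing these scores. Under independent features, the cost is polynomial for decision trees and several classes of circuits (Van den Broeck et al., 2021; Arenas et al., 2023). Marzouk and de la Higuera (2024) went beyond independence with a polynomial-time algorithm for weighted automata (WAs) under Markovian distributions. Later work treats other variants of the score, hidden Markov models and tensor networks (Marzouk et al., 2025a,b).

One aim of Marzouk and de la Higuera was to give formal content to the belief that automata are transparent models. Efficient computation is one part of such an argument. Another is whether the computed explanation can be summarized. An automaton with a few states reads words of any length $n$, and its explanation is a list of $n$ numbers. For an arbitrary model with values in $[0,1]$, all of them may have magnitude about $n^{-1/2}$, with signs that cancel. No short sublist then approximates the explanation. We therefore ask: *does a small automaton always have a short SHAP explanation, and what part does the Markovian assumption play in this?*

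The closest results we know come from the coin problem, in which a read-once branching program must detect a small bias in independent bits. Following Brody and Verbin (2010) and Steinberger (2013), Steinke, Vadhan and Wan (2014) bounded the first-level Fourier mass of a program of width $k$ by $O(\log n)^{k-2}$. We use their theorem. Braverman, Garg and Zamir (2021) showed that the width needed to detect a bias $n^{-c}$ jumps from logarithmic to polynomial at $c=1/3$. Our exponent $3/2$ is the counterpart of their threshold. On the side of explanations, Jia et al. (2019) used sparsity of Shapley values as an assumption to speed up estimation.

The results on branching programs apply most directly to independent features, where the SHAP game is itself a program of width $k$ in the bits of the coalition. Under a Markov chain this is no longer so. The construction of Marzouk and de la Higuera remembers the last revealed position, and its size grows with $n$. We recover width $k$ by drawing the coalition in two stages, the first of which cuts the chain into independent pieces. The resulting bounds are tight, and they distinguish every order of Markov dependence from the next.

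Our results are the following.

1. The SHAP scores of a $k$-state automaton satisfy $\sum_i|\phi_i|^{3/2}=O(\sqrt k)$ under every chain of order at most two. The dependence on $k$, the exponent and the order are optimal, and signed weights cannot be allowed (Section 3).
2. For every fixed number of states and every order of the chain, we determine the largest total magnitude of $m$ scores up to a constant factor. Under a Markov chain, $\mathrm{poly}(k/\varepsilon)$ positions carry the explanation up to Euclidean error $\varepsilon$, whatever the length of the word (Section 4).

## 2 Background

We write $[n]=\{1,\dots,n\}$. Logarithms are natural. Subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which the constants may depend.

• **Markovian distributions.** Let $\Sigma$ be a finite alphabet. A distribution $P$ on $\Sigma^n$ has *order* $r$ if
$$P(x)=\prod_{j=1}^n P_j(x_j\mid x_{j-r},\dots,x_{j-1}),$$
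where indices below $1$ are omitted. The kernels $P_j$ may depend on $j$. Order $0$ means independent features, and order $1$ is the setting of Marzouk and de la Higuera (2024). A distribution of order $r$ also has order $r+1$.

### 2.1 Stochastic automata and branching programs

**Definition 2.1.** A WA $A=\langle\alpha,\{A_\sigma\}_{\sigma\in\Sigma},\beta\rangle$ with $k$ states consists of vectors $\alpha,\beta\in\mathbb R^k$ and matrices $A_\sigma\in\mathbb R^{k\times k}$. It computes $f_A(x)=\alpha^TA_{x_1}\cdots A_{x_n}\beta$. It is *stochastic* if $\alpha$ and all rows of all $A_\sigma$ are probability vectors, and $\beta\in[0,1]^k$.

Complete deterministic finite automata (DFAs) and probabilistic automata are stochastic. Our proofs also allow the matrices to depend on the position. They therefore cover ordered decision diagrams of width $k$ that read all features in the order of the chain.

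**Definition 2.2.** A *program* of width $k$ is a function $F(y)=\alpha^TQ_{1,y_1}\cdots Q_{\ell,y_\ell}\beta$ on $\{0,1\}^\ell$, where $\alpha$ is a probability vector, the $Q_{j,b}$ are $k\times k$ stochastic matrices, and $\beta\in[0,1]^k$. It is *deterministic* if all these entries are $0$ or $1$. For uniform $y$, put
$$D_j(F)=\mathbb E[F(y)\mid y_j=1]-\mathbb E[F(y)\mid y_j=0].$$

Every program is a convex combination of deterministic programs of the same width. To see this, sample the initial state, each row of each matrix, and each entry of $\beta$ independently.

**Lemma 2.3.** *Let $F$ be a program of width $k$.*

1. $\sum_j|D_j(F)|^{3/2}\le\sqrt k$.
2. *If $k,m\ge2$ and $|J|\le m$, then $\sum_{j\in J}|D_j(F)|=O_k(\log^{k-2}m)$. In particular, $\|D(F)\|_{6/5}=O_k(1)$.*

The second part is a form of the theorem of Steinke, Vadhan and Wan. Both parts are established in Appendix A.

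### 2.2 The SHAP score

An *instance* consists of an automaton $A$, a word $w\in\Sigma^n$, and a distribution $P$ on $\Sigma^n$ with $P(w)>0$. Its game and its SHAP scores are
$$v(S)=\mathbb E_{X\sim P}[f_A(X)\mid X_S=w_S],$$
$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big).$$
Since $P(w)>0$, the scores are continuous in the kernels of $P$. All our lower bounds therefore remain valid if the kernels must be strictly positive.

Let $\mathbb E_t$ denote expectation over a coalition $S$ that contains each position independently with probability $t$. Let $s_i$ be the indicator of $i\in S$. For any game $v$ and $0<t<1$, set
$$\partial_i(t)=\mathbb E_t\big[v(S\cup\{i\})-v(S\setminus\{i\})\big]=\frac{\mathbb E_t[v(S)(s_i-t)]}{t(1-t)}.\tag{1}$$
The formula of Owen (1972) states that
$$\phi_i=\int_0^1\partial_i(t)\,dt.\tag{2}$$
If $v$ takes values in $[0,1]$, its variance is at most $1/4$, and Bessel's inequality gives
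$$\|\partial(t)\|_2\le\frac1{2\sqrt{t(1-t)}}.\tag{3}$$
Hence $\|\phi\|_2\le\pi/2$; Banakh and Michno (2026) use an argument of this kind. It follows that any $m$ scores have total magnitude at most $\frac\pi2\sqrt m$. For general bounded models this order is attained (Proposition 3.5).

## 3 The SHAP vector of an automaton is bounded in $\ell_{3/2}$

**Theorem 3.1.** *Let $(A,w,P)$ be an instance in which $A$ is stochastic and has $k$ states. If $P$ has order $1$, then*
$$\sum_{i=1}^n|\phi_i|^{3/2}\le21\sqrt k.$$
*If $P$ has order $2$, the same holds with $93$ in place of $21$.*

The proof has three steps, which we carry out for every order $r$.

1. *A factorization of the game.* Runs of $r$ revealed positions cut the word into blocks that communicate only through the state of the automaton (Lemma 3.2).
2. *A reduction to programs.* Every linear form in $\partial(t)$ is an average of linear forms in $D(F)$, where $F$ has width $k$ and reads one bit per block (Lemma 3.3).
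3. *A moment bound.* The coefficients of these forms are controlled by the sizes of the blocks (Lemma 3.4).

### 3.1 Step 1: A factorization of the game

Let $R\subseteq[n]$. Call $j\in[n-1]$ a *cut* of $R$ if the $r$ positions $j-r+1,\dots,j$ all belong to $R$. For $r=0$, every $j$ is a cut. Splitting $[n]$ after each cut gives intervals, called the *blocks* of $R$.

**Lemma 3.2.** *Let $P$ have order $r$, and let $B_1,\dots,B_\ell$ be the blocks of $R$ from left to right. There are stochastic $k\times k$ matrices $K_b(S')$, for $S'\subseteq B_b$, such that every $S\supseteq R$ satisfies*
$$v(S)=\alpha^TK_1(S\cap B_1)\cdots K_\ell(S\cap B_\ell)\,\beta.$$

*Proof.* Consider the factor $P_j$ of $P(x)$, with $j\in B_b$. Any argument of it outside $B_b$ is among the $r$ positions just before $B_b$, which lie in $R$. So on the event $x_R=w_R$, the probability $P(x)$ is a product of functions of the separate blocks.

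The remaining constraints in $x_S=w_S$ also split over the blocks. Given $X_S=w_S$, the subwords $X_{B_b}$ are therefore independent, and the law of $X_{B_b}$ depends on $S$ only through $S\cap B_b$. Let $K_b(S\cap B_b)$ be the expectation of $\prod_{j\in B_b}A_{X_j}$ under this law. It is an average of stochastic matrices, and the formula follows from independence. ∎

### 3.2 Step 2: A reduction to programs of width $k$

Fix $t\in(0,1)$ and put
$$\rho=\min\{2t/3,\ 2(1-t)\},\qquad\kappa=t-\rho/2.$$
Then $\rho\le2t/3\le\kappa$ and $\kappa+\rho\le1$. We shall also use that $\rho$ is uniform on $[0,1/2]$ when $t$ is uniform on $[0,1]$.

Draw a coalition in two stages. First, label each position independently as *revealed* with probability $\kappa$, *undecided* with probability $\rho$, and *hidden* otherwise. Let $R$ and $U$ be the sets of revealed and undecided positions. Second, draw independent fair signs $\xi_i$ for $i\in U$, and put $\xi_i=0$ elsewhere. The coalition
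$$S=R\cup\{i:\xi_i=1\}$$
contains each position independently with probability $t$. For $c\in\mathbb R^n$ and a block $B$ of $R$, let $G_B=\sum_{i\in B}c_i\xi_i$.

**Lemma 3.3.** *There is a random program $F$ of width $k$, with one input bit for each block of $R$, such that*
$$\rho\sum_ic_i\,\partial_i(t)=\mathbb E\sum_BD_B(F)\,G_B.\tag{4}$$

*Proof.* The variable $\xi_i$ is independent of $S\setminus\{i\}$, and it takes each of the values $\pm1$ with probability $\rho/2$. Thus $\mathbb E[v(S)\xi_i]=\frac\rho2\partial_i(t)$, and
$$\frac\rho2\sum_ic_i\,\partial_i(t)=\mathbb E\Big[v(S)\sum_BG_B\Big].$$
Given $(R,U,\xi)$ and one bit $y_B$ per block, let $\xi^y$ be $\xi$ with its signs reversed on the blocks where $y_B=0$. Let $S^y$ be the corresponding coalition. It contains $R$, and $S^y\cap B$ depends on $y$ only through $y_B$. By Lemma 3.2, $F(y)=v(S^y)$ is a program of width $k$.

For uniform $y$, the triple $(R,U,\xi^y)$ has the same law as $(R,U,\xi)$. Hence
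$$\mathbb E\Big[v(S)\sum_BG_B\Big]=\mathbb E\,\mathbb E_y\Big[F(y)\sum_B(2y_B-1)G_B\Big]=\frac12\,\mathbb E\sum_BD_B(F)\,G_B.\qquad∎$$

### 3.3 Step 3: A moment bound for the blocks

**Lemma 3.4.** *If $P$ has order $r\ge1$, then*
$$\|\partial(t)\|_{3/2}^3\le3^{3/4}\sqrt{2r^2+1}\;k\,\rho^{-2}\kappa^{-(r-1)/2},\tag{5}$$
$$\|\partial(t)\|_{6/5}=O_{k,r}\big(\rho^{-5/6}\kappa^{-(r-1)/3}\big).\tag{6}$$

*Proof.* Let $N_i$ be the number of undecided positions in the block of $i$. We first bound its moments given $i\in U$.

Extend the labels independently to all integers, and divide the positions on each side of $i$ into consecutive cells of length $r$. A cell is *full* if all its positions are revealed, which has probability $\kappa^r$. It is *active* if it contains an undecided position, which has probability at most $r\rho\le r\kappa$.

A full cell between two positions of $[n]$ puts them in different blocks. So $N_i\le1+r(\Gamma+\Gamma')$, where $\Gamma$ and $\Gamma'$ count the active cells before the first full cell on the two sides. Each is geometric, with mean $a\le r\kappa^{1-r}$ and second moment $a+2a^2$. Therefore
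$$\mathbb E[N_i\mid i\in U]\le(2r^2+1)\kappa^{1-r},\qquad\mathbb E[N_i^2\mid i\in U]=O_r(\kappa^{2-2r}).\tag{7}$$

Now let $q\in\{3,6\}$, $p=q/(q-1)$ and $\|c\|_q=1$. A weighted sum of fair signs with variance $V$ has fourth moment at most $3V^2$ and sixth moment at most $15V^3$. With $b_3=3^{3/4}$ and $b_6=15$, this gives
$$\mathbb E\big[|G_B|^q\mid R,U\big]\le b_q\Big(\sum_{i\in B\cap U}c_i^2\Big)^{q/2}\le b_q\,|B\cap U|^{q/2-1}\sum_{i\in B\cap U}|c_i|^q.$$
Summing over the blocks and taking expectations,
$$\mathbb E\sum_B|G_B|^q\le b_q\,\rho\,\max_i\mathbb E\big[N_i^{q/2-1}\mid i\in U\big].$$
Apply Hölder's inequality to (4) and maximize over $c$. We obtain
$$\big(\rho\|\partial(t)\|_p\big)^q\le\sup_F\|D(F)\|_p^q\cdot b_q\,\rho\,\max_i\mathbb E\big[N_i^{q/2-1}\mid i\in U\big],$$
where $F$ ranges over programs of width $k$. For $q=3$, Lemma 2.3(1), Jensen's inequality and (7) give (5). For $q=6$, Lemma 2.3(2) and (7) give (6). ∎

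*Proof of Theorem 3.1.* By (2), $\|\phi\|_{3/2}\le\int_0^1\|\partial(t)\|_{3/2}\,dt$.

For $r=1$, inequality (5) gives $\|\partial(t)\|_{3/2}\le(4k)^{1/3}\rho^{-2/3}$. Since $\int_0^1\rho^{-2/3}dt=6\cdot2^{-1/3}$, we get $\|\phi\|_{3/2}^3\le432k<21^2k$.

For $r=2$, inequality (5) and $\kappa\ge\rho$ give $\|\partial(t)\|_{3/2}\le(7k)^{1/3}\rho^{-5/6}$. Since $\int_0^1\rho^{-5/6}dt=12\cdot2^{-1/6}$, we get $\|\phi\|_{3/2}^3<93^2k$. Taking square roots finishes both cases. ∎

### 3.4 Optimality of the bound

**Proposition 3.5.**

1. **The factor $\sqrt k$.** *For every $k\ge8$, some $k$-state DFA has an instance with uniform $P$ and $\sum_i|\phi_i|^{3/2}=\Omega(\sqrt k)$.*
2. **Signed weights.** *For infinitely many $n$, some three-state WA with real weights and values in $[0,1]$ has an instance with uniform $P$ in which all $n$ scores have magnitude $\Omega(n^{-1/2})$.*
3. **The exponent.** *For $1\le p<3/2$ and all large $k$, some $k$-state DFA has an instance of order $0$ with $\sum_i|\phi_i|^p\ge2^{\Omega_p(k)}$.*
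4. **The order.** *For a fixed two-state DFA, $\sum_i|\phi_i|^{3/2}$ is unbounded over instances of order $3$.*

Parts 1 to 3 are proved in Appendix C, and part 4 in Appendix E.

## 4 The $m$ largest scores have worst-case mass $\Theta(\log^km)$

We now fix the number of states. Let $\mathrm{Mass}_r(k,m)$ be the supremum of $\sum_{i\in T}|\phi_i|$ over all sets $T$ of at most $m$ positions and all instances with a $k$-state stochastic automaton and a distribution of order $r$. The length and the alphabet are unrestricted.

**Theorem 4.1.** *Fix $k\ge2$ and $r\ge0$. As $m\to\infty$,*
$$\mathrm{Mass}_r(k,m)=\begin{cases}\Theta_k(\log^{k-1}m)&\text{if }r=0,\\[2pt]\Theta_k(\log^km)&\text{if }r=1,\\[2pt]\Theta_{k,r}\big(m^{(r-1)/(2r)}\big)&\text{if }r\ge2.\end{cases}$$
*Each lower bound is attained by a single DFA, depending only on $k$ and $r$, on words of length at most $m+1$.*

Thus first-order dependence has the same effect on the growth rate as one more state. Second-order dependence lets two states reach $m^{1/4}$, and as the order grows the exponent tends to the unrestricted value $1/2$. We record two consequences before giving the proof.

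**Corollary 4.2.** *Let $A$ be stochastic with $k\ge2$ states, let $P$ have order $1$, and let $0<\varepsilon<1/2$.*

1. *Keeping only the $m$ scores of largest magnitude changes $\phi$ by at most $\varepsilon$ in Euclidean norm, for some $m=O(k^2\varepsilon^{-6})$, and also for some $m=O_k(\varepsilon^{-2}\log^{2k}(1/\varepsilon))$.*
2. *From $O(k^2\varepsilon^{-8}\log(2n))$ evaluations of $v$, one can estimate the whole vector $\phi$ within $\varepsilon$ in Euclidean norm, with probability at least $9/10$.*

*Proof.* (1) By Theorem 3.1, the scores of magnitude below $\delta$ have squared norm at most $21\sqrt{k\delta}$, and there are at most $21\sqrt k\,\delta^{-3/2}$ others. Take $\delta=\varepsilon^4/(441k)$. For the second bound, Theorem 4.1 shows that the $j$-th largest magnitude is $O_k(j^{-1}\log^kj)$ for $j\ge2$. The squared error is then $O_k(m^{-1}\log^{2k}m)$.

(2) Draw $t$ with density $1/(\pi\sqrt{t(1-t)})$, and then draw $S$ at density $t$. By (1) and (2), the variable $\pi v(S)(s_i-t)/\sqrt{t(1-t)}$ has mean $\phi_i$ and second moment at most $\pi^2$. One evaluation of $v$ serves all $i$. Medians of means over $O(\delta^{-2}\log(2n))$ draws give every $\phi_i$ within $\delta$, with probability at least $9/10$.

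Replace by zero the estimates of magnitude at most $2\delta$. The error in coordinate $i$ is then at most $\min\{|\phi_i|,3\delta\}$, so the squared error is at most $21\sqrt{3k\delta}$. Take $\delta=\varepsilon^4/(1323k)$. ∎

### 4.1 Proof of Theorem 4.1

The lower bounds are proved in Appendix D for $r\le1$ and in Appendix E for $r\ge2$. For the upper bounds, fix $m\ge2$ and a set $T$ with $|T|\le m$. Put $L(t)=\sum_{i\in T}|\partial_i(t)|$. By (2), it suffices to bound $\int_0^1L(t)\,dt$.

• **Orders 0 and 1.** Apply (4) with $c_i=\operatorname{sign}\partial_i(t)$ on $T$ and $c_i=0$ elsewhere. At most $m$ blocks have $G_B\ne0$, and $|G_B|\le N^*:=\max_B|B\cap U\cap T|$. Lemma 2.3(2) gives
$$\rho\,L(t)\le O_k(\log^{k-2}m)\cdot\mathbb EN^*.$$
For $r=0$, the blocks are singletons and $N^*\le1$.

For $r=1$, if $N^*>j$, then some position of $T$ is followed by $j$ undecided positions before the next revealed one. Since $\rho\le\kappa$, this has probability at most $m2^{-j}$. Hence $\mathbb EN^*=O(\log m)$.

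In both cases $L(t)\le\min\{m,K/\rho\}$, with $K=O_k(\log^{k-2+r}m)$. Therefore
$$\int_0^1L(t)\,dt\le2\int_0^{1/2}\min\{m,K/\rho\}\,d\rho\le2+2K\log m=O_k(\log^{k-1+r}m).$$

• **Orders $r\ge2$.** Put $t_0=m^{-1/r}/2$. By (3) and the Cauchy–Schwarz inequality,
$$\int_0^{t_0}L(t)\,dt\le\sqrt{2mt_0}=m^{(r-1)/(2r)}.$$
For larger $t$, use Hölder's inequality and (6), with $\rho\ge\frac23t(1-t)$ and $\kappa\ge\frac23t$:
$$L(t)\le m^{1/6}\|\partial(t)\|_{6/5}=O_{k,r}\big(m^{1/6}\,t^{-1/2-r/3}(1-t)^{-5/6}\big).$$
Since $1/2+r/3>1$, the integral over $[t_0,1]$ is
$$O_{k,r}\big(m^{1/6}t_0^{1/2-r/3}\big)=O_{k,r}\big(m^{(r-1)/(2r)}\big).\qquad∎$$

## 5 Conclusion

Under a Markov chain, the SHAP explanation of a finite automaton is carried, up to a small Euclidean error, by a number of positions that is polynomial in the number of states and independent of the length of the word. The Euclidean norm cannot be replaced by the $\ell_1$ norm here, since parity under the uniform distribution gives every position a score of magnitude $1/(2n)$. We have not tried to optimize the numerical constants.

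Two questions remain open. The extremal distributions in Theorem 4.1 vary with the position and have very small transition probabilities, and we have not determined the growth rate for a given regular language under a fixed homogeneous chain. We also do not know whether a bound independent of the length holds for bounded WAs whose weights are nonnegative but not stochastic.

## Appendix A. Proof of Lemma 2.3

• **Part 1.** By convexity we may assume that the initial state and the transitions are deterministic. A *node* $u=(j,z)$ is a state $z$ just before bit $j$ is read. Let $\mu_u$ be the probability that a uniform input visits $u$. The *value* of a state at a given time is the expected output from there. Let $d_u$ be the absolute difference between the values of the two successors of $u$. Then
$$|D_j(F)|\le\sum_{z\in[k]}\mu_{(j,z)}d_{(j,z)}.\tag{8}$$

Let $Z_j$ be the value of the state after $j$ bits. This is a martingale in $[0,1]$, and its increment at $u$ is $\pm d_u/2$. Its final variance is at most $1/4$, so $\sum_u\mu_ud_u^2\le1$.

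Let $Z'_j$ come from an independent run. If both runs are at $u$, the next step raises the expectation of $|Z-Z'|$ from $0$ to $d_u/2$. If they are at different nodes, it does not lower this expectation, by Jensen's inequality. Two independent copies of a variable in $[0,1]$ have mean distance at most $1/2$. So $\sum_u\mu_u^2d_u\le1$.

The Cauchy–Schwarz inequality now gives $\sum_u(\mu_ud_u)^{3/2}\le1$. By (8),
$$|D_j(F)|^{3/2}\le\sqrt k\sum_z\big(\mu_{(j,z)}d_{(j,z)}\big)^{3/2}.$$
Summing over $j$ proves the claim.

• **Part 2.** Theorem 1.5 of Steinke, Vadhan and Wan (2014) states that if $F:\{0,1\}^m\to\{0,1\}$ is computed by a read-once oblivious branching program of constant width $k$, then $\sum_j|\widehat F(\{j\})|\le O(\log m)^{k-2}$. Here $\widehat F(\{j\})=-D_j(F)/2$. By convexity the bound holds for all programs in our sense.

Averaging over the bits outside $J$ gives a program of width $k$ on at most $m$ bits, with the same $D_j$ for $j\in J$. This proves the first assertion. It follows that the $j$-th largest entry of $|D(F)|$ is $O_k(j^{-1}\log^{k-2}(2j))$, and this sequence lies in $\ell_{6/5}$. ∎

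## Appendix B. Realizing programs as SHAP games

**Lemma B.1.** *For each $k\ge2$ there is a $k$-state DFA with the following property. Let $F$ be a deterministic program of width $k$ on $\ell$ bits, and let $I_1,\dots,I_\ell$ be consecutive nonempty intervals that partition $[n]$. Then the game*
$$S\mapsto F\big(\mathbf 1[S\cap I_1\ne\emptyset],\dots,\mathbf 1[S\cap I_\ell\ne\emptyset]\big)$$
*is a limit of games of this DFA under distributions of order $1$. If the intervals are singletons, order $0$ suffices.*

*Proof.* The letters are the pairs $(\tau,b)$ with $\tau:[k]\to[k]$ and $b\in\{0,1\}$. The DFA applies $\tau$ and ignores $b$. State $1$ is initial and is the only accepting state.

Let $\tau_{j,b}$ be the transitions of $F$. After renaming states and composing the last layer with a map to $\{1,2\}$, we may assume that $F$ also starts in state $1$ and accepts exactly there.

Draw independent bits $Y_j$ with $\Pr(Y_j=1)=\delta$. Write $(\tau_{j,Y_j},Y_j)$ at the first position of $I_j$ and $(\mathrm{id},Y_j)$ at its other positions. This distribution has the required order, and the DFA outputs $F(Y)$.

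Let $w$ be the word in which all $Y_j=1$. Conditioning on $X_S=w_S$ forces $Y_j=1$ when $S$ meets $I_j$, and leaves the law of the other bits unchanged. Let $\delta\to0$. ∎

## Appendix C. Proof of Proposition 3.5, parts 1 to 3

• **Parts 1 and 2.** Let $k\ge8$ and $\theta=2\pi/k$, and let $n$ be the least even integer with $n\ge\theta^{-2}$. On $\{-1,1\}^n$ define
$$f(x)=\tfrac12+\tfrac12\sin\Big(\theta\sum_jx_j\Big).\tag{9}$$
Take $P$ uniform and $w$ with $\sum_jw_j=0$. Then
$$v(S)=\tfrac12+\tfrac12\operatorname{Im}\prod_j(\cos\theta+\mathrm i\,s_jw_j\sin\theta).$$
Pairing conjugate factors gives
$$\partial_j(t)=\tfrac12\,w_j\sin\theta\cos\theta\,\big(\cos^2\theta+t^2\sin^2\theta\big)^{n/2-1}.$$
Hence $|\phi_j|\ge\frac12\sin\theta\cos^n\theta=\Omega(1/k)$ for all $j$, while $n=\Theta(k^2)$.

The function $f$ is computed by a counter modulo $k$ with $\beta\in[0,1]^k$. Since $\sum_j|\phi_j|^{3/2}$ is convex in $\beta$, some $\beta\in\{0,1\}^k$ does at least as well. This proves part 1. The same $f$ is computed by a WA with three states, two for the rotation by $\pm\theta$ and one for the constant. This proves part 2.

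• **Part 3.** We compose a small program with itself so that the widths add. Recursion without a stack is an idea of Braverman, Garg and Zamir (2021).

View (9), with a modulus $a$ in place of $k$, as a program of width $a$ on $n=\Theta(a^2)$ bits. It has mean $1/2$, and $D_j=\sin\theta\cos^{n-1}\theta=\Omega(1/a)$. By (8), its $O(a^3)$ nodes satisfy $\sum_u\mu_ud_u=\Omega(a)$. Hölder's inequality gives $\sum_u(\mu_ud_u)^p=\Omega(a^{3-2p})$. As $p<3/2$, we can fix $a$ so that this sum is at least $2$.

Let $F_0$ output its single input bit. The program $F_h$ simulates the counter, but at each node it takes its next bit from a private copy of $F_{h-1}$. The output of the copy is read as the probability that this bit is $1$. The copies have disjoint inputs, arranged layer by layer, and a run ignores the copies at nodes it does not visit.

At any moment, a run is waiting at one of the $a$ nodes of the current layer, has reached one of the $a$ states of the next layer, or is inside the one copy whose input is being read. So $F_h$ has width at most $2ah+2$.

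By induction each copy returns a fair bit, and $F_h$ has mean $1/2$. Bit $j$ of the copy at $u$ has coefficient $\pm\mu_ud_uD_j(F_{h-1})$ in $D(F_h)$. Hence $\|D(F_h)\|_p^p\ge2^h$.

Finally, replace each input $y_j$ by two players, and let $y_j$ be $s_{2j-1}$ or $1-s_{2j}$ with probability $1/2$ each. The resulting game is a program of width at most $4ah+4$ in the bits $s_i$. At every density $t$, the $y_j$ are independent and fair. By (2),
$$\phi_{2j-1}=-\phi_{2j}=D_j(F_h)/2,$$
so $\|\phi\|_p^p\ge2^{h-1}$. By convexity, some deterministic program does at least as well. Apply Lemma B.1 with $h=\lfloor(k-4)/(4a)\rfloor$. ∎

## Appendix D. Proof of the lower bounds for orders 0 and 1

We construct a game whose mean oscillates many times as $t$ grows, although each player always pushes it in the same direction. The sharp thresholds come from read-once trees of gates, as in Valiant (1984), Amano (2009), and Brody and Verbin (2010). Put $d=k-1+r$, and let $M$ be a large integer.

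• **Sharp thresholds.** Let $g(x)=(1-x)^M$ and $I=[M^{-2},M^{-1/2}]$. If $g(x)\in I$, then $-M\log(1-x)$ lies between $\frac12\log M$ and $2\log M$. Hence $x\in I$, and
$$\Big|\frac{d\log g}{d\log x}\Big|=\frac{Mx}{1-x}\ge-M\log(1-x)\ge\tfrac12\log M.$$
Let $\psi$ be the $(d-1)$-fold iterate of $g$. It is a monotone bijection of $[0,1]$, with direction $\sigma=(-1)^{d-1}$. Wherever $\psi(x)\in I$, we have $x\in I$, and the chain rule gives
$$\Big|\frac{d\log\psi}{d\log x}\Big|\ge\Lambda:=\big(\tfrac12\log M\big)^{d-1}.$$
Put $x_0=\psi^{-1}(1/M)\in I$. Integrating shows that, for $z\ge0$ and arguments in $(0,1]$,
$$\psi(x_0e^{\sigma z/\Lambda})\ge\min\{e^z/M,\ M^{-1/2}\},\qquad\psi(x_0e^{-\sigma z/\Lambda})\le\max\{e^{-z}/M,\ M^{-2}\}.\tag{10}$$

• **The game.** Let $N=\lfloor\Lambda(\log M)/12\rfloor-1=\Theta_k(\log^dM)$. For $0\le a\le N+1$, define
$$t(a)=M^{-1/4}\exp\Big(\frac{6\sigma}\Lambda\Big(a-\frac{N+1}2\Big)\Big)\in[M^{-1/2},1].$$
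There are $N$ *tests*. Test $j$ is a complete $M$-ary tree of depth $d$, with an OR gate at the root and NOR gates at the other internal vertices. Each leaf has its own player and its own coin, which succeeds with probability $\lambda_j=x_0/t(j)\le1$. The leaf equals $1$ if its player is in $S$ and its coin succeeds.

A test *fires* if its root equals $1$. The output is the parity of the index of the last test that fires, and $0$ if none does. Let $v(S)$ be the expected output.

• **Its scores.** At density $t$, test $j$ fires with probability $1-(1-\psi(\lambda_jt))^M$. Take $t=t(j+\frac12)$. By (10), test $j$ fires with probability at least $1-\exp(-e^3)>0.99$. For $l\ge0$, test $j+1+l$ fires with probability at most $e^{-3-6l}+1/M$. For large $M$, these later probabilities sum to less than $0.06$. So the output is $j\bmod2$ with probability at least $0.9$.

The function $t\mapsto\mathbb E_tv(S)$ therefore has total variation at least $0.8(N-1)$. Its derivative is $\sum_i\partial_i(t)$.

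Each test is monotone, in direction $\sigma$, in each of its players. The firing of test $j$ can only move the output towards $j\bmod2$. So no $\partial_i(t)$ changes sign, and
$$\|\phi\|_1=\int_0^1\sum_i|\partial_i(t)|\,dt\ge0.8(N-1).$$
By convexity, we can fix the coins so that this inequality still holds. Players with failed coins have no effect and are deleted.

• **Its width.** A list of such tests of depth $e\ge1$ can be evaluated from left to right with states $0,\dots,e$. During test $j$, state $e$ means that the output after this test is already known to be $j\bmod2$. This happens if the previous output had that parity or the root has received a $1$. Otherwise the state is the height of the highest gate above the current leaf that has received a $1$, and it is $0$ if there is no such gate.

The remaining leaves below that gate are irrelevant, and the gates above it have received only zeros. So the state, the position and the next bit determine the next state. At the end of the test, the output is $j\bmod2$ exactly when the state is $e$. This determines the initial state of the next test. Constant leaves are absorbed into neighbouring layers.

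For $r=0$, the width is $d+1=k$, and Lemma B.1 applies with singleton intervals.

For $r=1$, take as intervals the sets of remaining players under the bottom NOR gates. Such a gate equals $1$ exactly when $S$ misses its interval, and it is constant if no player remains. The trees above these gates have depth $d-1$, so the width is $d=k$. Lemma B.1 applies again.

There are at most $NM^d\le M^{d+1}$ players. Taking $M=\lfloor m^{1/(d+1)}\rfloor$ gives $\mathrm{Mass}_r(k,m)=\Omega_k(\log^{k-1+r}m)$. ∎

## Appendix E. Proof of the lower bounds for orders $r\ge2$

A chain of order $r$ can carry a hidden value by additive secret sharing. A sparse coalition learns nothing from the shares, and must estimate the value by counting noisy hints.

• **One segment.** Let $n$ be large and even. Draw $Z\in\{0,1,2\}$, with $\Pr(Z=2)=\delta$ and the other two values equally likely. Given $Z$, draw the following independently.

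- For each *window* of $r$ consecutive positions in $[n]$, draw a uniform $r$-tuple of residues modulo $3$ with sum $Z$. Give one of these *shares* to each position of the window.
- For each $j\in[n]$, draw a *hint* in $\{-1,1\}$. It equals $1$ with probability $1/3$, $2/3$ or $1/2$, according as $Z$ is $0$, $1$ or $2$.

Letter $j\le n$ consists of the hint and the shares of position $j$. Letter $n+1$ is $Z$. The alphabet depends only on $r$.

This distribution has order $r$. For $j>r$, the preceding $r$ letters determine $Z$, and they contain all earlier shares of the windows through $j$. These data determine the law of letter $j$ given the past.

The DFA has states $0$ and $1$, starts in $0$, and accepts in $1$. A closing letter $0$ or $1$ sets the state to that value. All other letters leave the state unchanged.

Put $e_j=(-1)^j$. For a sign $\omega$, take a word with $Z=2$, valid shares, and hints $\omega e_j$. Call the segment *blind* for $S$ if $S$ contains neither its closing position nor a whole window. Let $H=\sum_{j\le n}e_js_j$.

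If the segment is not blind, conditioning gives $Z=2$. If it is blind, the observed shares are uniform and independent of $Z$ and the hints. The posterior odds of $Z=1$ against $Z=0$ are then $2^{\omega H}$, and the posterior probability of $Z=2$ tends to $0$ with $\delta$.

• **Several segments.** Concatenate $h$ independent segments with parameters $n_1<\dots<n_h$ and signs $\omega_1,\dots,\omega_h$. The order is still $r$. As $\delta\to0$, the game tends to
$$v_\omega(S)=\frac{2^{\omega_lH_l}}{1+2^{\omega_lH_l}},\quad\text{where $l$ is the last blind segment,}$$
with $v_\omega(S)=0$ if no segment is blind.

Fix $l$ and all signs except $\omega_l$. The games for $\omega_l=1$ and $\omega_l=-1$ differ by
$$\Delta(S)=\frac{2^{H_l}-1}{2^{H_l}+1}\ \mathbf 1[l\text{ is the last blind segment}].$$
The fraction has the sign of $H_l$, and its magnitude is at least $1/3$ when $H_l\ne0$. Since $\sum_je_j=0$, formulas (1) and (2) give
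$$\sum_je_j\phi_j(\Delta)=\int_0^1\frac{\mathbb E_t[\Delta H_l]}{t(1-t)}\,dt\ge\int_0^1\frac{\mathbb E_t\big[|H_l|\,\mathbf 1[l\text{ is the last blind segment}]\big]}{3t}\,dt,\tag{11}$$
where $j$ runs over the first $n_l$ positions of segment $l$.

Let $t_l=(32n_l)^{-1/r}$, take $t\in[t_l/2,t_l]$, and put $\nu^2=n_lt(1-t)$. For large $n_l$ we have $\nu\ge1$. Then $\mathbb E_tH_l^2=\nu^2$ and $\mathbb E_tH_l^4\le3\nu^4+\nu^2\le4\nu^4$. By Hölder's inequality,
$$\mathbb E_t|H_l|\ge\frac{(\mathbb E_tH_l^2)^{3/2}}{(\mathbb E_tH_l^4)^{1/2}}\ge\frac\nu2.$$
Segment $l$ fails to be blind with probability at most $t+n_lt^r\le1/16$. By the Cauchy–Schwarz inequality, this event contributes at most $\nu/4$ to $\mathbb E_t|H_l|$.

A later segment $l'$ is blind with probability at most $(1-t^r)^{\lfloor n_{l'}/r\rfloor}$. Let the lengths grow so fast that, for every $l$ and every $t\in[t_l/2,t_l]$, no later segment is blind with probability at least $1/2$. This event is independent of segment $l$.

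The integrand on the right of (11) is thus at least $\nu/(24t)$ on $[t_l/2,t_l]$, and it is nonnegative elsewhere. So (11) is $\Omega(\sqrt{n_lt_l})$. For at least one value of $\omega_l$, the same $n_l$ positions therefore satisfy
$$\sum_j|\phi_j(v_\omega)|=\Omega\big(n_l^{(r-1)/(2r)}\big).\tag{12}$$

• **The lower bound in Theorem 4.1.** Take $h=1$, and let $n_1$ be the largest even integer not exceeding $m$. Then (12) gives $\mathrm{Mass}_r(2,m)=\Omega(m^{(r-1)/(2r)})$. Adding unused states covers every $k\ge2$.

• **Part 4 of Proposition 3.5.** Take $r=3$. Whenever (12) holds, Hölder's inequality shows that segment $l$ contributes at least
$$n_l^{-1/2}\cdot\Omega\big(n_l^{1/3}\big)^{3/2}=\Omega(1)$$
to $\sum_i|\phi_i|^{3/2}$. For uniformly random signs, (12) holds for each $l$ with probability at least $1/2$. Some choice of signs, with $\delta$ small enough, therefore gives $\sum_i|\phi_i|^{3/2}=\Omega(h)$. Since $h$ is arbitrary, the sum is unbounded. ∎
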